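# Sharp Limits of Piecewise Effective-Capacity Analysis for Monotone Buffer-Aware Scheduling over Dependent Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-latency links often raise their transmission rate as the buffer fills. For i.i.d. fading, Li and Chen approximate the queue-length violation probability (QVP) of such a link by applying effective capacity (EC) to each queue-length segment in turn. We determine how optimistic this piecewise rule can be when the fading is dependent. We consider bounded i.i.d. arrivals and bounded-rate policies with $K$ thresholds. The rate is nondecreasing in the queue length, every segment is stable and subject to outage, and the thresholds grow in proportion to the violation level. For any fading density and rate limit, we construct one stationary channel that has exactly the ECs of i.i.d. fading. On it, every stable buffer-unaware policy has its i.i.d. QVP at every level, up to a prescribed factor $1\pm\eta$. Nevertheless, beyond the first threshold, the piecewise rule overestimates the decay rate of every policy in our class. The true rate is the value of an explicit convex program, and no channel with these ECs has a smaller one. The overestimate is at most a factor $K+1$, and multiplying the violation level by $[1-(K/(K+1))^{K+1}]^{-1}<e/(e-1)$ compensates for it. Both constants are sharp, already for three-rate policies.

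**Index Terms**—Low-latency communication, buffer-aware scheduling, effective capacity, large deviation theory, piecewise approximation, dependent fading, lower bound.

## I. Introduction

Latency requirements in wireless systems are usually stated as very small violation probabilities. Such probabilities are expensive to simulate and hard to measure, so designers predict them from a compact description of the channel. The standard description is the effective capacity (EC). When the scheduler reacts to the buffer, it matters how much this description can still certify.

### A. Motivation and Limitations of Existing Methods

If the scheduler ignores the buffer, effective bandwidth and EC determine the decay rate of the queue-length violation probability (QVP) [2]–[4]. This theory allows dependent fading, since it rests only on limiting moment generating functions.

Li and Chen [1] proposed an extension to buffer-aware scheduling. They treat small queue lengths by a truncated Markov chain. For large queue lengths, they compute a quality-of-service (QoS) exponent from the EC of each segment of the policy and multiply the resulting exponential factors. A similar rule in ruin theory uses the local adjustment coefficients of Asmussen and Nielsen [5].

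The model in [1] has i.i.d. fading, but the large-queue step uses the channel only through its ECs. It is therefore natural to ask whether that step, or some refinement of it, is valid wherever EC theory is.

Earlier work suggests caution. Dembo and Zajic [6] pass from large deviations of sums to those of sample paths under additional assumptions. The closest negative result is that of Ganesh and O'Connell [7], who showed that the most likely paths of a queue's output process need not be straight lines. Effective bandwidth can also miss a large prefactor [8], and low-order channel fits can misjudge the risk of long loss bursts [9]. To our knowledge, the worst decay rate of a buffer-aware scheduler under given ECs has not been determined.

### B. Our Approach and Contributions

An EC limits the probability that one time window is bad. The piecewise rule multiplies such probabilities over consecutive windows. We construct a channel in which these bad windows occur together, while each single window keeps almost its i.i.d. statistics.

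The results on decay rates concern the regular policies of Definition 2, with thresholds proportional to the violation level. The contributions are as follows.

- We construct channels with exactly the marginal law and the ECs of i.i.d. fading. They also reproduce the whole QVP curve of every stable buffer-unaware policy within the rate limit, up to a factor $1\pm\eta$ (Theorem 1).
- We express the smallest decay rate over all channels with these ECs as a convex program. One channel attains it for all regular policies at once (Theorem 2). Beyond the first threshold, it is always below the piecewise prediction (Theorem 3).
- We find the exact tradeoff between the error in the decay rate and extra buffer space (Theorems 4 and 5). With no extra space, the worst error factor is $K+1$. To remove the error, the violation level must in the worst case grow by a factor $4/3$ for one threshold, $27/19$ for two, and $e/(e-1)$ in the limit.

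These results do not contradict [1], whose rule gives the correct decay rate under i.i.d. fading. They limit every extension of it that relies on buffer-unaware information.

### C. Paper Organization and Notation

Section II gives the model. Section III presents the channel and the general bounds. Section IV proves sharpness for a three-rate scheduler, Section V gives a numerical example, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* $\mathbb I\{\cdot\}$ is the indicator, $y^+=\max\{y,0\}$, and $0\ln0=0$. The length of a time interval or word $W$ is $|W|$. A function is *symmetric* if permuting its arguments does not change it.

## II. System Model

We use the single link of [1], but allow the fading to be dependent over time.

### A. Physical Layer Model

Fix a density $f$ on $(0,\infty)$, for example $f(y)=e^{-y}$ for Rayleigh fading. A *channel* is a stationary sequence of power gains $g[n]$, $n\in\mathbb Z$, with marginal density $f$. We write $g$ for a generic gain.

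**Definition 1.** A channel is *EC-equivalent* to i.i.d. fading if, for every bounded Borel function $\phi$,

$$\lim_{n\to\infty}\frac1n\ln\mathbb E\Big\{e^{\sum_{i=1}^n\phi(g[i])}\Big\}=\ln\mathbb E\{e^{\phi(g)}\}.\tag{1}$$

Taking $\phi=-\theta\Lambda$ shows the meaning of (1): every bounded rate rule $\Lambda(g)$ has its i.i.d. EC at every QoS exponent $\theta$.

### B. Link Layer Model

The arrivals $a[n]\in\{0,\dots,a_{\max}\}$ are i.i.d. with mean $\lambda>0$ and are independent of the channel. Deterministic arrivals are allowed. The buffer is infinite.

A *rate function* is a Borel map $\Lambda$ from gains to $\{0,\dots,S_{\max}\}$. A *buffer-unaware* policy always uses the same rate function, and it is *stable* if $\mathbb E\{\Lambda(g)\}>\lambda$. We put $D=a_{\max}+S_{\max}$.

### C. Buffer-Aware Scheduling Policy

Let $0=z_0<z_1<\dots<z_K<z_{K+1}=\infty$, and let $L$ be a scale parameter. A policy with $K$ thresholds uses rate functions $\Lambda_0,\dots,\Lambda_K$:

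$$q[n+1]=\big(q[n]-\Lambda_k(g[n])\big)^++a[n+1]\quad\text{if } z_kL\le q[n]<z_{k+1}L.\tag{2}$$

**Definition 2.** The policy is *regular* if:

1. $\Lambda_0\le\dots\le\Lambda_K$, and consecutive functions differ with positive probability;
2. $\mathbb E\{\Lambda_0(g)\}>\lambda$;
3. $\Pr\{\Lambda_K(g)=0\}>0$.

The last condition holds, for example, under Rayleigh fading with a peak power limit.

Define the net inputs $X_k[n]=a[n]-\Lambda_k(g[n])$ and the backlog $b[n]=q[n]-a[n]$. With $k$ as in (2),

$$b[n+1]=(b[n]+X_k[n])^+.\tag{3}$$

### D. The Piecewise Approximation

On an EC-equivalent channel, the QoS exponent $\theta_k$ of segment $k$ is the positive root of $\mathbb E\{e^{\theta X_k}\}=1$. Regularity gives $0<\theta_0<\dots<\theta_K<\infty$. These roots satisfy

$$\limsup_{n\to\infty}\frac1n\ln\mathbb E\Big\{e^{\theta\sum_{i=1}^nX_k[i]}\Big\}<0\qquad\text{for }0<\theta<\theta_k.\tag{4}$$

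That is, the EC of segment $k$ exceeds the effective bandwidth below $\theta_k$. Except in Theorem 4, $\theta_k$ always denotes this root.

Condition (4) also defines the stationary queue. It implies that $\sum_{n=-t}^{-1}X_0[n]\to-\infty$ almost surely, so these sums have a maximizer $t^*\ge0$. A queue that uses only $\Lambda_0$, started with zero backlog before time $-t^*$, has zero backlog at $-t^*$. By (3), it dominates the buffer-aware queue. Hence $q[0]$ is the same for all sufficiently early empty starts. The QVP is $\varepsilon(y)=\Pr\{q[0]>y\}$.

For $x>0$, define $m$ by $z_m\le x<z_{m+1}$, and put $\ell_k=\min\{x,z_{k+1}\}-z_k$ for $0\le k\le m$. The predicted and true decay rates are

$$I(x)=\sum_{k=0}^m\theta_k\ell_k,\qquad J(x)=\liminf_{L\to\infty}-\frac1L\ln\varepsilon(xL).\tag{5}$$

With a fixed truncation level, the piecewise step of [1, Algorithm 2] gives the estimate $e^{-LI(x)+O(1)}$ for $\varepsilon(xL)$.

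## III. The Worst Decay Rate under Given Effective Capacities

In this section, we first construct channels that look i.i.d. to buffer-unaware policies. We then find their effect on buffer-aware policies, and finally give a guarantee that needs only the QoS exponents.

### A. A Channel Obtained by Rare Reordering

For $r\ge1$, divide the gains into $2^r$ intervals of equal probability, called the cells of level $r$. A *word* is a finite nonempty sequence of cells of one level.

Let $\pi(w)$ be the probability that $|w|$ i.i.d. gains visit each cell exactly as often as the word $w$ does. Let $\pi^*(w)$ be the minimum of $\pi(w')$ over all contiguous subwords $w'$ of $w$, including $w$ itself. Given $\eta\in(0,1)$, put

$$\eta_w=\frac{\eta}{3S_{\max}|w|^2}.$$

**Algorithm 1: Construction of the channel**

*Input:* $f$, $S_{\max}$, $\eta$, and a law $\nu$ on words with finite mean length.

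1. Draw i.i.d. gains $g^\circ[n]$ with density $f$.
2. Independently, divide time into blocks by a stationary renewal process with labels drawn from $\nu$. A block labeled $w$ has $|w|$ slots.
3. If the gains in a block have the same cell counts as its label $w$, declare the block *active* with probability $\eta_w\pi^*(w)/\pi(w)$, using an independent coin.
4. In each active block, permute the gains so that their cells spell $w$, keeping the order of gains that share a cell. Leave all other blocks unchanged.

*Output:* the resulting sequence $g[n]$.

**Theorem 1.** *Every output of Algorithm 1 has the following properties.*

*(a) It is stationary with marginal density $f$.*

*(b) For every $n$ and every symmetric function $\Phi\ge0$ of $n$ consecutive gains,*

$$(1-\eta)\,\mathbb E\{\Phi(g^\circ)\}\le\mathbb E\{\Phi(g)\}\le(1+\eta)\,\mathbb E\{\Phi(g^\circ)\}.\tag{6}$$

*In particular, it is EC-equivalent to i.i.d. fading.*

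*(c) For every arrival law of Section II-B, every stable buffer-unaware policy and every level $y$,*

$$(1-\eta)\,\varepsilon_{\rm iid}(y)\le\varepsilon(y)\le(1+\eta)\,\varepsilon_{\rm iid}(y),\tag{7}$$

*where $\varepsilon_{\rm iid}$ is the QVP under i.i.d. fading.*

*Proof:* See Appendix A. ∎

### B. The Exact Worst Case

For a bounded function $v\ge0$ of the gain, or of the arrival, let

$$\operatorname{Ent}(v)=\mathbb E\{v\ln v\}-\mathbb E\{v\}\ln\mathbb E\{v\}.$$

We use the standard variational formulas [10, Ch. 4]

$$\operatorname{Ent}(v)=\sup_{\phi:\ \mathbb E\{e^\phi\}\le1}\mathbb E\{v\phi\}=\inf_{t>0}\mathbb E\Big\{v\ln\frac vt-v+t\Big\},\tag{8}$$

where $\phi$ is bounded. Thus $\operatorname{Ent}$ is nonnegative, convex, positively homogeneous and subadditive.

**Definition 3.** Let $\Gamma(x)$ be the infimum of

$$H(u,v)=\sum_{k=0}^m\operatorname{Ent}(u_k)+\max_{0\le i\le j\le m}\operatorname{Ent}(v_i+\dots+v_j)\tag{9}$$

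over bounded nonnegative functions $u_k(a)$ and $v_k(g)$ such that

$$\mathbb E\{u_k\}=\mathbb E\{v_k\},\qquad\mathbb E\{u_ka\}-\mathbb E\{v_k\Lambda_k\}\ge\ell_k,\qquad 0\le k\le m.\tag{10}$$

To interpret the program, put $T_k=\mathbb E\{v_k\}$. The queue crosses segment $k$ in $T_kL$ slots. During them, $u_k/T_k$ and $v_k/T_k$ are the empirical densities of arrivals and gains, relative to their usual laws. The independent arrivals incur a cost in every segment. The channel incurs only the cost of its least likely window.

The program is convex. By Jensen's inequality, each $v_k$ may be taken constant on the cells of the finite partition generated by the rate functions. The program is therefore finite-dimensional, and its size does not depend on $L$.

**Theorem 2.** *The following hold for regular policies and $x>0$.*

*(a) Every EC-equivalent channel has $J(x)\ge\Gamma(x)$.*

*(b) Given $f$, $S_{\max}$ and $\eta$, Algorithm 1 yields a single channel $\mathcal C^*$ on which $J(x)=\Gamma(x)$ for every arrival law, every regular policy and every $x$. On this channel, the lower limit in (5) is a limit.*

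*(c) Given also one arrival law, one regular policy, $x$ and $\delta>0$, Algorithm 1 yields a channel with $J(x)\le\Gamma(x)+\delta$ that is a function of a geometrically ergodic Markov chain.*

*(d) Under i.i.d. fading, $J(x)=I(x)$.*

*Proof:* See Appendices B and C. ∎

Part (d) is the expected counterpart of [5] and is included only as a baseline. Part (c) shows that the loss does not require long-range dependence. The next theorem shows that the loss occurs whenever a threshold is crossed.

**Theorem 3.** *For a regular policy, $\Gamma(x)\le I(x)$. The inequality is strict if $K\ge1$ and $x>z_1$.*

*Proof:* Choose

$$T_k=\frac{\ell_k}{\mathbb E\{X_ke^{\theta_kX_k}\}},\qquad u_k=\frac{T_ke^{\theta_ka}}{\mathbb E\{e^{\theta_ka}\}},\qquad v_k=\frac{T_ke^{-\theta_k\Lambda_k}}{\mathbb E\{e^{-\theta_k\Lambda_k}\}}.\tag{11}$$

The first denominator is positive by strict convexity of the moment generating function. The other two have product one. Hence (10) holds with equality, and $\operatorname{Ent}(u_k)+\operatorname{Ent}(v_k)=\theta_k\ell_k$. Subadditivity gives $H(u,v)\le I(x)$.

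Now let $x>z_1$. Then $v_0$ and $v_1$ are nonconstant, so both have positive entropy. They are not proportional, because $\theta_1\Lambda_1-\theta_0\Lambda_0$ vanishes in outage and is positive wherever $\Lambda_1>0$. Strict convexity of $y\ln y$ gives

$$\operatorname{Ent}(v_0+v_1)<\operatorname{Ent}(v_0)+\operatorname{Ent}(v_1).$$

Each sum in the maximum in (9) either omits one of $v_0,v_1$ or contains both. In either case, its entropy is strictly less than $\sum_k\operatorname{Ent}(v_k)$. ∎

### C. A Guarantee from the QoS Exponents Alone

The prediction $I(x)$ is the area under the staircase formed by the $\theta_k$. On a general channel, the largest rectangle under that staircase remains a valid bound. For $\gamma\ge1$, define

$$R(x)=\max_{k\le m}\theta_k(x-z_k),\qquad G_K(\gamma)=(K+1)\Big[1-\Big(1-\frac1\gamma\Big)^{\frac1{K+1}}\Big].\tag{12}$$

**Theorem 4.** *Consider a regular policy on any channel. Let $\theta_0,\dots,\theta_K$ be any positive numbers satisfying (4), and use them to define $I$ and $R$. Then, for all $x>0$ and $\gamma\ge1$,*

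$$J(x)\ge R(x),\qquad I(x)\le G_K(\gamma)\,J(\gamma x).\tag{13}$$

*Proof:* See Appendix D. ∎

The first inequality is the usual Chernoff bound [2] applied to one segment. The point of Theorem 4 is that the resulting factor cannot be improved, as we show next.

## IV. Applying the Worst-Case Analysis to a Three-Rate Scheduler

### A. The Scheduling Policy

Let one packet arrive in each slot, and let $S_{\max}\ge2$. For gain thresholds $\xi<\xi_K<\dots<\xi_0$, set

$$\Lambda_k(g)=\mathbb I\{g\ge\xi\}+\mathbb I\{g\ge\xi_k\}.\tag{14}$$

The transmitter sends one packet unless it is in outage. It sends a second when the gain passes a threshold that falls as the queue grows. This policy has the threshold property of [1, Theorem 1], and a related policy appears in [11].

Write $p=\Pr\{g<\xi\}$ and $d_k=\Pr\{g\ge\xi_k\}$, and assume $0<p<d_0<\dots<d_K$. The policy is then regular, with $\theta_k=\ln(d_k/p)$. Any exponents $0<\theta_0<\dots<\theta_K$ can be realized by taking $p=e^{-\theta_K}/2$ and $d_k=pe^{\theta_k}$.

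### B. Sharpness of the Guarantee

**Lemma 1.** *For policy (14), if $\ell_{\min}=\min_{k\le m}\ell_k>0$, then*

$$\Gamma(x)\le R(x)+x\Big(1+\ln\frac{x}{\ell_{\min}}\Big).\tag{15}$$

*Proof:* Take

$$v_k=\ell_k\Big(\frac{\mathbb I\{g<\xi\}}p+\frac{\mathbb I\{\xi\le g<\xi_k\}}{d_k}\Big),\qquad u_k\equiv\mathbb E\{v_k\}.$$

These satisfy (10), and $\operatorname{Ent}(u_k)=0$. Fix $i\le j$ and put

$$v=\sum_{k=i}^jv_k,\qquad s=\sum_{k=i}^j\ell_k,\qquad t=\sum_{k=i}^j\frac{\ell_k}{d_k}.$$

We use this $t$ in the last expression of (8). On $\{g<\xi\}$ we have $v=s/p$, so this set contributes $s\ln(s/(pt))-s+pt$. That is at most $s\ln(s/(pt))$, since $pt\le s$. On $\{g\ge\xi\}$ we have $0\le v\le t$, so this set contributes at most $\mathbb E\{(t-v)\mathbb I\{g\ge\xi\}\}=s$.

Since $pt\ge\ell_ie^{-\theta_i}$, we obtain

$$\operatorname{Ent}(v)\le s\theta_i+s\ln(s/\ell_i)+s.$$

Finally $s\le x-z_i$, which gives (15). ∎

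**Theorem 5.** *Let $K\ge1$, $\gamma\ge1$ and $S_{\max}\ge2$. On the channel $\mathcal C^*$,*

$$\sup\frac{I(x)}{J(\gamma x)}=G_K(\gamma),$$

*where the supremum is over $x>0$ and policies (14) with $K$ thresholds. The same value is approached with the channels of Theorem 2(c), chosen for each policy.*

*Proof:* Theorem 4 gives the upper bound. For $\gamma>1$, put $\beta=(1-1/\gamma)^{1/(K+1)}$ and choose

$$z_k=1-\beta^k,\qquad\theta_k=N\beta^{-k}\quad(0\le k\le K),\qquad x=\frac1\gamma=1-\beta^{K+1}.$$

Then $I(x)=N(K+1)(1-\beta)=NG_K(\gamma)$ and $R(1)=N$. Lemma 1 gives $\Gamma(1)\le N+O(1)$ as $N\to\infty$. Theorem 2(b) or 2(c) now gives the lower bound.

For $\gamma=1$, take the policies built for some $\gamma'>1$ and use $I(1)\ge I(1/\gamma')$. Then let $\gamma'\downarrow1$. ∎

The function $G_K$ is strictly decreasing. Evaluating it at $\gamma=1$ and solving $G_K(\gamma)=1$ gives the two constants.

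**Corollary 1.** *Under the assumptions of Theorem 4,*

$$J(x)\ge\frac{I(x)}{K+1},\qquad J(\gamma_Kx)\ge I(x),\qquad\text{where }\gamma_K=\Big[1-\Big(\frac K{K+1}\Big)^{K+1}\Big]^{-1}.$$

*For $K\ge1$ and $S_{\max}\ge2$, neither $K+1$ nor $\gamma_K$ can be reduced. As $K$ grows, $\gamma_K$ increases to $e/(e-1)\approx1.582$.*

Here the scheduling thresholds stay fixed, and only the violation level is multiplied by $\gamma_K$.

*Remark 1:* The obstruction is not specific to the piecewise rule. Consider any method that knows the policy, the arrival law, $f$ and all ECs, and knows all buffer-unaware QVP curves to relative accuracy $\eta$. By Theorem 1, the data of i.i.d. fading are also valid data for $\mathcal C^*$. If the method never overstates the decay rate, it must therefore report at most $\Gamma(x)$ on these data. By Theorem 2(a), reporting $\Gamma(x)$ is safe. Thus the convex program gives the best safe answer.

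## V. Numerical Results

The extremal policies above have large QoS exponents, but moderate parameters already give a substantial gap. Take policy (14) with $K=1$, $p=0.1$, $d_0=0.12$, $d_1=0.5$, $z_1=9$ and $x=10$. Then

$$I(10)=9\ln1.2+\ln5\approx3.250,\qquad R(10)=10\ln1.2\approx1.823.$$

The table lists the masses $\mathbb E\{v_k\mathbb I\{g\in C\}\}$ of the feasible point (11) on each cell $C$.

| Cell $C$ | Probability | Mass of $v_0$ | Mass of $v_1$ |
|---|---|---|---|
| $g<\xi$ | 0.10 | 54 | 1.25 |
| $\xi\le g<\xi_1$ | 0.40 | 180 | 1 |
| $\xi_1\le g<\xi_0$ | 0.38 | 171 | 0.19 |
| $g\ge\xi_0$ | 0.12 | 45 | 0.06 |

The entropies of $v_0$, $v_1$ and $v_0+v_1$ are approximately $1.641$, $1.609$ and $1.868$. Hence the true decay rate on $\mathcal C^*$ lies between $1.82$ and $1.87$, against a prediction of $3.25$.

## VI. Conclusion

For regular buffer-aware policies with proportionally scaled thresholds, effective capacity does not determine the decay rate of the QVP. Among channels with the ECs of i.i.d. fading, the worst rate is given by a convex program, and one channel attains it for all such policies. The piecewise rule can be optimistic by a factor arbitrarily close to $K+1$, while multiplying the violation level by $e/(e-1)$ always restores its prediction.

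The channel is a worst-case construction, and we make no claim that Gaussian fading models behave in the same way. It also remains open how pessimistic the rule can be on EC-equivalent channels.

## Appendix A: Proof of Theorem 1

Condition on the positions and labels of the blocks. The blocks are then independent, and a block labeled $w$ has three properties.

- **(F1)** Given $g^\circ$ and the arrivals, it is active with probability at most $\eta_w\le\eta/3$.
- **(F2)** It is active with probability exactly $\eta_w\pi^*(w)$. Given that it is active, its gains are independent, and the $i$-th has density $f$ conditioned on the $i$-th cell of $w$. This holds because activation and the permutation depend on the gains only through their cells.
- **(F3)** For an interval $W$ inside the block and a symmetric $\Phi\ge0$,

$$\mathbb E\{\Phi(g_W)\,\mathbb I\{\text{active}\}\}\le\eta_w\,\mathbb E\{\Phi(g^\circ_W)\}.$$

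To prove (F3), let $w'$ be the subword on $W$. By (F2) and symmetry, the mean of $\Phi(g_W)$ given activity equals the mean of $\Phi(g_W^\circ)$ given that its cell counts are those of $w'$. This is at most $\mathbb E\{\Phi(g^\circ_W)\}/\pi(w')$, and $\pi(w')\ge\pi^*(w)$.

### A. Marginal Law and Windows

Stationarity follows from the construction. Given only the label of the block containing slot $0$, the position of that slot in the block is uniform and independent of the block's contents. A permutation preserves averages over the block, so $g[0]$ has density $f$. This proves (a).

From now on we keep the conditioning on all positions and labels. A window consists of complete blocks and at most two incomplete ones. Permuting a complete block does not change a symmetric function. By (F1) and (F3), replacing $g^\circ$ by $g$ on an incomplete block changes the expectation by a factor in $[1-\eta/3,1+\eta/3]$. Since $(1-\eta/3)^2\ge1-\eta$ and $(1+\eta/3)^2\le1+\eta$, we obtain (6). Taking $\Phi=\exp\sum_i\phi(g[i])$ gives (1).

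### B. Buffer-Unaware Queues

Number the slots backward, so that slot $i$ is time $-i$. Call the block containing slot $1$ the first block. Let $S_t$ and $\tilde S_t$ be the sums of the first $t$ net inputs under $g^\circ$ and $g$. Let $\hat S_t$ be the sum when the first block uses $g^\circ$ and all other blocks use $g$. Write $M$, $\tilde M$ and $\hat M$ for the suprema over $t\ge0$.

By (3), $M$ and $\tilde M$ are the stationary backlogs on the two channels. Since $q[0]=b[0]+a[0]$ with $a[0]$ independent of $b[0]$, it suffices to compare their tails at levels $y\ge0$.

Let $\tau$ be the first maximizer of $S$, and put $\rho=\Pr\{M=0\}$. The strong Markov property at the first visit to $j$ gives $\Pr\{M=j\}\le\rho$ for every integer $j\ge0$.

*Lower bound.* Suppose $M>y$. If neither the first block nor the block containing $\tau$ is active, then $\tilde S_\tau=S_\tau$. By (F1),

$$\Pr\{\tilde M>y\}\ge(1-2\eta/3)\Pr\{M>y\}.$$

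*Upper bound for $\hat M$.* Suppose $M\le y<\hat M$. The walks $S$ and $\hat S$ agree in the first block, at block boundaries and in inactive blocks. So some later active block, with label $w$ and slots $s+1,\dots,s+n$, contains a slot $s+t$ with $\hat S_{s+t}>y$. We bound the probability of this for a fixed block and a fixed $t$.

Each net input is at least $-S_{\max}$, so $S_{s+n}=\hat S_{s+n}>y-nS_{\max}$. Since $M\le y$,

$$\sup_{i\ge s+n}(S_i-S_{s+n})<nS_{\max}.$$

This event has probability at most $nS_{\max}\rho$. It is independent of the present block and all earlier ones.

We also have $\max_{i\le s}S_i\le y<\hat S_{s+t}$. This event is symmetric in the gains of slots $s+1,\dots,s+t$. By (F3), it occurs together with activity with probability at most $\eta_w\Pr\{\mathcal A\}$, where

$$\mathcal A=\Big\{\max_{i\le s}S_i\le y<S_{s+t}\Big\}.$$

The event $\mathcal A$ is invariant under cyclic shifts of these $t$ i.i.d. net inputs, and on $\mathcal A$ their sum is positive. A finite sequence with positive sum has a cyclic shift whose nonempty suffix sums are all positive. This is the cycle lemma [12]: reverse the sequence and start after the last minimum of its partial sums. After that shift, $S_{s+t}$ exceeds all earlier values of the walk. With independent probability $\rho$, it is never exceeded later. Hence

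$$\rho\Pr\{\mathcal A\}\le t\,\Pr\{M>y,\ \tau=s+t\}.$$

Since $t\le n=|w|$, the fixed block and slot contribute at most

$$\eta_wn^2S_{\max}\Pr\{M>y,\ \tau=s+t\}=\frac\eta3\Pr\{M>y,\ \tau=s+t\}.$$

The events on the right are disjoint for different slots. Summing gives $\Pr\{\hat M>y\}\le(1+\eta/3)\Pr\{M>y\}$.

*Upper bound for $\tilde M$.* Let the first block have label $w$ and cover slots $1,\dots,n$, where $n\le|w|$. If it is inactive, then $\tilde M=\hat M$. Put $M'=\sup_{i\ge n}(\tilde S_i-\tilde S_n)$, which is independent of the first block.

The event $\{\tilde M>y\}$ is the union of the $n$ events $\{\tilde S_t>y\}$, $1\le t<n$, and $\{\tilde S_n+M'>y\}$. By (F3), each occurs together with activity of the first block with probability at most $\eta_w\Pr\{\hat M>y\}$. Since $n\eta_w\le\eta/3$,

$$\Pr\{\tilde M>y\}\le(1+\eta/3)\Pr\{\hat M>y\}\le(1+\eta)\Pr\{M>y\}.$$

Averaging over the blocks proves (7). ∎

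## Appendix B: Two Lemmas on Overflow Paths

Fix a regular policy and $x>0$. For times $t_0\le\dots\le t_{m+1}=0$, call $W_k=[t_k,t_{k+1})$ *phase $k$*.

**Lemma 2.** *If $q[0]>xL$, there are phases such that*

$$\sum_{n\in W_k}X_k[n]\ge\ell_kL-D,\qquad0\le k\le m.\tag{16}$$

*Consequently,*

$$\sum_{n=t_k}^{-1}X_k[n]\ge(x-z_k)L-(K+1)D.\tag{17}$$

*Proof:* For $k\le m$, let $t_k$ be the last time $n\le0$ with $b[n]\le z_kL$. It exists by Section II-D.

For $t_k<n<0$, the policy uses a segment of index at least $k$, and $b[n+1]>0$. Hence $b[n+1]-b[n]\le X_k[n]$. At $n=t_k$, the increment is at most $a[n]\le X_k[n]+S_{\max}$.

Moreover, $b[t_{k+1}]\ge(z_k+\ell_k)L-a_{\max}$. If $t_{k+1}<0$, this follows from $b[t_{k+1}+1]>z_{k+1}L$. If $t_{k+1}=0$, it follows from $q[0]>xL$. Summing the increments over $W_k$ gives (16). Since $X_k\ge X_j$ for $j\ge k$, (17) follows. ∎

Now fix deterministic phases and put $\sigma=L^{2/3}$. Let $\mathcal E$ be the event that, for every $k\le m$, the sum of $X_k$ over $W_k$ is at least $\ell_kL+\sigma+D$, and its sum over every suffix of $W_k$ is at least $-\sigma$.

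**Lemma 3.** *For large $L$, the event $\mathcal E$ implies $q[0]>xL$, whatever the value of $b[t_0]$.*

*Suppose further that $|t_0|=O(L)$ and that the slots in $[t_0,0)$ are independent under a law $P'$. Suppose each phase sum has mean at least $(\ell_k+\delta)L$ for a fixed $\delta>0$, and the means of the suffix sums are bounded below by a constant. Then $P'(\mathcal E)\to1$.*

*Proof:* Whenever $q[n]<z_{k+1}L$, we have $b[n+1]\ge b[n]+X_k[n]$. Either this condition holds throughout phase $k$, or there is a last slot of the phase where it fails. Just after that slot, the backlog is at least $z_{k+1}L-S_{\max}$. On $\mathcal E$, therefore,

$$b[t_{k+1}]\ge\min\{b[t_k]+\ell_kL+\sigma+D,\ z_{k+1}L-S_{\max}-\sigma\}.$$

Induction gives $b[t_k]\ge z_kL-S_{\max}-\sigma$ for $k\le m$. One more step gives

$$b[0]\ge\min\{xL+a_{\max},\ z_{m+1}L-S_{\max}-\sigma\},$$

which exceeds $xL$ for large $L$. The second claim follows from Hoeffding's inequality and a union bound over $O(L)$ sums. ∎

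To return from $P'$ to the true law $P$, we use the data processing inequality for relative entropy in the form

$$-\ln P(\mathcal E)\le\frac{\mathrm{KL}(P'\|P)+\ln2}{P'(\mathcal E)}.\tag{18}$$

## Appendix C: Proof of Theorem 2

Given a finite partition of the gains, the *count function* $v_W$ of a time interval or word $W$ equals, on each cell, the number of visits to that cell divided by its probability. Null cells are discarded. Thus $\mathbb E\{v_W\phi\}$ is the sum of $\phi$ along $W$ whenever $\phi$ is constant on cells. Define $u_W$ for arrivals in the same way.

The method of types [13, Sec. 11.1] states the following. For $n$ i.i.d. samples and $d$ cells, there are at most $(n+1)^d$ count functions, and each count function $v$ has probability

$$(n+1)^{-d}e^{-\operatorname{Ent}(v)}\le\Pr\{v\}\le e^{-\operatorname{Ent}(v)}.\tag{19}$$

We also use the pair

$$\bar u=\frac{\mathbb I\{a\ge1\}}{\Pr\{a\ge1\}},\qquad\bar v=\frac{\mathbb I\{\Lambda_K=0\}}{\Pr\{\Lambda_K=0\}}.$$

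Adding $s(\bar u,\bar v)$ to every $(u_k,v_k)$ preserves the equalities in (10). It raises the left side of each inequality by at least $s$, and raises $H$ by at most a constant times $s$.

### A. Proof of Part (a)

The argument bounds each window separately, as in network calculus with effective bandwidth [14]. Use the partition generated by the rate functions, and fix $\delta>0$.

By (8), continuity of $\operatorname{Ent}$ and compactness of the simplex, there is a finite set $\mathcal F$ of cellwise constant functions $\phi$ with $\mathbb E\{e^\phi\}\le1$ such that

$$\operatorname{Ent}(v)\le\max_{\phi\in\mathcal F}\mathbb E\{v\phi\}+\delta\,\mathbb E\{v\}$$

for all cellwise constant $v\ge0$. Apply (1) to each $\phi\in\mathcal F$, and apply (19) to the arrivals. For a constant $c_\delta$ and every interval $W$, this gives

$$\mathbb E\{e^{\operatorname{Ent}(v_W)}\}\le c_\delta e^{2\delta|W|},\qquad\mathbb E\{e^{\operatorname{Ent}(u_W)}\}\le(|W|+1)^{a_{\max}+1}.\tag{20}$$

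Fix $A>0$ and deterministic phases with $|t_0|\le AL$. Let $H_L$ be the objective (9) evaluated at their count functions. A sum $v_{W_i}+\dots+v_{W_j}$ is the count function of a single interval. The arrivals in different phases are independent of each other and of the channel. Bounding the exponential of the maximum by a sum and using (20), we obtain

$$\mathbb E\{e^{H_L}\}\le e^{2\delta AL+O(\ln L)}.$$

If (16) holds, adding $D(\bar u,\bar v)$ to each phase and dividing by $L$ gives a feasible point of (10). Hence $H_L\ge L\Gamma(x)-O(1)$. We apply Markov's inequality and sum over the $O(L^{m+1})$ choices of phases.

It remains to treat $|t_0|>AL$ in Lemma 2. By (17) with $k=0$, Chernoff's bound and (4), this case has probability $O(e^{-cAL})$, where $c>0$ does not depend on $A$. Altogether,

$$\varepsilon(xL)\le e^{-L\Gamma(x)+2\delta AL+O(\ln L)}+O(e^{-cAL}).$$

Choose $A$ with $cA>\Gamma(x)$, let $L\to\infty$, and then let $\delta\to0$.

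### B. Proof of Parts (b) and (c)

*The channel.* A *template* is a finite list $(w_0,\dots,w_m)$ of words of a common level. Enumerate all templates, of all lengths and levels. For the $i$-th template and each $n\ge1$, form the word $w=w_0^nw_1^n\cdots w_m^n$, where powers denote repetition, and give it weight $2^{-i}|w|^{-3}$. Add the weights of coinciding words and normalize to obtain $\nu$. Its mean length is finite because $|w|\ge n$. Let $\mathcal C^*$ be the output of Algorithm 1 for this $\nu$.

*Choice of a template.* Fix an arrival law, a regular policy, $x$ and $\delta>0$. Choose a feasible point with $H(u,v)<\Gamma(x)+\delta$. We modify it in three steps, each of which preserves this strict bound.

1. Add a small multiple of $(\bar u,\bar v)$ to every $(u_k,v_k)$. The inequalities in (10) become strict, and every $T_k$ becomes positive.
2. Replace each $v_k$ by its conditional expectation on the cells of level $r$. By Jensen's inequality, $H$ does not increase. By martingale convergence, the inequalities remain strict for large $r$.
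3. Perturb the values of $v_k$ slightly to positive rationals, and rescale $u_k$ so that $\mathbb E\{u_k\}=\mathbb E\{v_k\}$.

For some integer $N$, each $Nv_k$ is now the count function of a word $w_k$. Put $n=\lceil L/N\rceil$ and $w=w_0^n\cdots w_m^n$.

*Probability of the word.* Apart from $O(1)$ letters at its ends, a subword of $w$ has count function

$$nN(\alpha v_i+v_{i+1}+\dots+v_{j-1}+\beta v_j)\quad\text{or}\quad nN\alpha v_i,\qquad\alpha,\beta\in[0,1].$$

By convexity, the entropy is largest at $\alpha,\beta\in\{0,1\}$. By subadditivity, the remaining letters add $O(1)$. Thus (19) gives

$$-\ln\pi^*(w)\le L\max_{i\le j}\operatorname{Ent}(v_i+\dots+v_j)+O(\ln L).\tag{21}$$

A block labeled $w$ ends at time $-1$ with probability equal to $\nu(w)$ divided by the mean block length. Both $\nu(w)$ and $\eta_w$ are bounded below by inverse polynomials in $L$. By (F2), an active block labeled $w$ ends at time $-1$ with probability at least $\pi^*(w)e^{-O(\ln L)}$.

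*Overflow given the word.* Let $P$ be the law conditioned on this event, and let phase $k$ consist of the slots of $w_k^n$. Define $P'$ by giving the arrivals in phase $k$ the density $u_k/T_k$ relative to their usual law. That phase has $nNT_k$ slots, so

$$\mathrm{KL}(P'\|P)=nN\sum_k\operatorname{Ent}(u_k).$$

By (F2), the slots of the block are independent under $P'$. The sum of $X_k$ over one copy of $w_k$ has mean

$$N\big(\mathbb E\{u_ka\}-\mathbb E\{v_k\Lambda_k\}\big)>N\ell_k\ge0.$$

Lemma 3 therefore applies. Combining (18) and (21),

$$\limsup_{L\to\infty}-\frac1L\ln\varepsilon(xL)\le H(u,v)<\Gamma(x)+\delta.$$

Since $\delta$ is arbitrary and $\mathcal C^*$ is EC-equivalent, part (a) completes the proof of (b).

*Geometric ergodicity.* For (c), choose the template with $\delta/2$ in place of $\delta$. Let $\nu$ give weight proportional to $e^{-\delta nN/2}$ to $w_0^n\cdots w_m^n$ for each $n\ge1$, and positive weight to a one-letter word. This adds at most $\delta/2$ to the exponent above.

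The list of gains from the current slot to the end of its block is a Markov chain. Lists of length one form an atom, and the return time to it is a block length. This time has an exponential moment and equals one with positive probability. An irreducible aperiodic chain whose return time to an accessible atom has an exponential moment is geometrically ergodic [15, Theorem 15.0.1].

### C. Proof of Part (d)

Under i.i.d. fading, deterministic phases are independent. Since $\mathbb E\{e^{\theta_kX_k}\}=1$, the probability of (16) is at most $\prod_ke^{-\theta_k(\ell_kL-D)}$. The union bound used in part (a) gives $J(x)\ge I(x)$.

Conversely, let phase $k$ have $\lceil(\ell_k+\delta)L/\mathbb E\{X_ke^{\theta_kX_k}\}\rceil$ slots, and tilt each of them by $e^{\theta_kX_k}$. The relative entropy is $L\sum_k\theta_k(\ell_k+\delta)+O(1)$. Lemma 3 and (18), followed by $\delta\to0$, give $J(x)\le I(x)$. ∎

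## Appendix D: Proof of Theorem 4

Fix $k\le m$ and $0<\theta<\theta_k$. By (17) and Chernoff's bound,

$$\varepsilon(xL)\le e^{-\theta[(x-z_k)L-(K+1)D]}\sum_{t\ge0}\mathbb E\Big\{e^{\theta\sum_{n=-t}^{-1}X_k[n]}\Big\}.$$

The series converges by (4) and does not depend on $L$. Letting $L\to\infty$ and then $\theta\uparrow\theta_k$ proves $J(x)\ge R(x)$.

Each term of $I(x)$ is at most $R(x)$, which proves the second inequality for $\gamma=1$.

For $\gamma>1$, put $y=\gamma x$. Let $\beta_k=1-\ell_k/(y-z_k)$ for $k\le m$, where $m$ and $\ell_k$ belong to $x$, and let $\beta_k=1$ for $m<k\le K$. The product of the $\beta_k$ telescopes to $(y-x)/y=1-1/\gamma$. Since $\theta_k\le R(y)/(y-z_k)$ for $k\le m$, the inequality of arithmetic and geometric means gives

$$I(x)\le R(y)\sum_{k=0}^K(1-\beta_k)\le G_K(\gamma)R(y)\le G_K(\gamma)J(\gamma x).$$

This completes the proof. ∎

## References

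[1] L. Li and W. Chen, "A tractable approach for queueing analysis on buffer-aware scheduling," arXiv:2412.18812, 2024.

[2] C.-S. Chang, "Stability, queue length, and delay of deterministic and stochastic queueing networks," *IEEE Trans. Autom. Control*, vol. 39, no. 5, 1994.

[3] P. W. Glynn and W. Whitt, "Logarithmic asymptotics for steady-state tail probabilities in a single-server queue," *J. Appl. Probab.*, vol. 31A, 1994.

[4] D. Wu and R. Negi, "Effective capacity: A wireless link model for support of quality of service," *IEEE Trans. Wireless Commun.*, vol. 2, no. 4, 2003.

[5] S. Asmussen and H. M. Nielsen, "Ruin probabilities via local adjustment coefficients," *J. Appl. Probab.*, vol. 32, no. 3, 1995.

[6] A. Dembo and T. Zajic, "Large deviations: From empirical mean and measure to partial sums process," *Stochastic Process. Appl.*, vol. 57, 1995.

[7] A. J. Ganesh and N. O'Connell, "The linear geodesic property is not generally preserved by a FIFO queue," *Ann. Appl. Probab.*, vol. 8, no. 1, pp. 98–111, 1998.

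[8] G. L. Choudhury, D. M. Lucantoni, and W. Whitt, "Squeezing the most out of ATM," *IEEE Trans. Commun.*, vol. 44, no. 2, 1996.

[9] R. Zheng, Z. Xu, P. Hofmann, and F. H. P. Fitzek, "Survival-time risk beyond low-order channel models: Identifiability and scheduling," arXiv:2611.03871, 2026.

[10] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[11] L. Li, W. Chen, and K. B. Letaief, "Bounding queue length violation probability of joint channel and buffer aware transmission," arXiv:2111.06569, 2021.

[12] A. Dvoretzky and T. Motzkin, "A problem of arrangements," *Duke Math. J.*, vol. 14, 1947.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[14] C. Li, A. Burchard, and J. Liebeherr, "A network calculus with effective bandwidth," *IEEE/ACM Trans. Netw.*, vol. 15, no. 6, 2007.

[15] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press, 2009.
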